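# Saturation of leave-one-out cross-validation for spectral cut-off with applications to ill-posed integral equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized cross-validation (GCV) is usually introduced as a cheap substitute for leave-one-out cross-validation. Combined with spectral cut-off, it is order-optimal for polynomially ill-posed problems. We ask whether the same holds for the leave-one-out rule itself, in which the singular value decomposition is recomputed after each deletion. It does not. We determine the error of this rule up to constants for each individual solution, both in the rotated coordinates underlying GCV and for point evaluations of a model integral equation. The rule saturates where Tikhonov regularization does: it is order-optimal under Hölder source conditions of order $s\le1$, and for every $s>1$ it loses a polynomial factor at small noise levels. For the integral equation we also find the exact asymptotics of the selected index and of the error.

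*Keywords:* statistical inverse problems, leave-one-out cross-validation, spectral cut-off, saturation

## 1 Introduction

Leave-one-out cross-validation chooses a regularization parameter by deleting each measurement in turn, reconstructing from the others, and predicting the deleted value, see Stone [16]. For Tikhonov regularization, these predictions can be computed from a single reconstruction. This led Craven & Wahba [5] and Golub, Heath & Wahba [6] to GCV, which is exactly the leave-one-out rule after a rotation of the data that gives all measurements the same influence. Vogel [17] applied the resulting formula to spectral cut-off. Recently, Jahn & Kirilin [8] proved that this choice is order-optimal for polynomially ill-posed problems, however smooth the solution is. For the related rule based on unbiased estimation of the prediction risk, see Chernousova & Golubev [4] and Li & Werner [10].

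In [8] the criterion is presented as a form of the leave-one-out method. For spectral cut-off, however, deleting a measurement changes the singular vectors. One arrives at GCV only if they are kept fixed, which is also the situation in K.-C. Li's analysis of cross-validation [11]. Does the result of [8] remain true if the measurement is really left out?

That procedure is standard in principal component regression, and Mertens, Fearn & Thompson [12] showed how to compute it by rank-one downdating. We know of no published bounds for its reconstruction error, and work on neighbouring problems points in its favour. Moscovich & Rosset [13] show that keeping a preprocessing step fixed can bias cross-validation. Patil, Wu & Tibshirani [14] prove, for gradient descent with random design, that leave-one-out estimates the prediction risk consistently while GCV does not.

Here the comparison is reversed. Deleting a row tilts the leading singular vectors away from that row. The leave-one-out rule therefore sees a bias which the final estimator does not have, and it selects too many components. We show that this spurious bias has the size of the Tikhonov residual for an explicit parameter, the sum of the discarded squared singular values divided by the number of measurements. The same kind of quantity governs the self-induced regularization of principal component regression with random design, see Hucker & Wahl [7] and, for recent risk bounds, Kim et al. [9]. Those results concern a given truncation level, whereas ours concern the selected one.

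We first prove the failure of the oracle inequality for a general class of discretizations. We then obtain matching upper and lower error bounds for individual solutions, in the coordinates of [6] and for the integral equation studied in [8].

## 2 Setting and main result

Let $K:X\to Y$ be a compact operator between real Hilbert spaces. Let $P_m$ be a linear measurement map such that $K_m:=P_mK:X\to\mathbb R^m$ is bounded and onto, where $m\ge4$. We observe
$$g^\delta=g^\dagger+\delta\varepsilon,\qquad g^\dagger=K_mf^\dagger,\qquad \varepsilon\sim N(0,I_m).$$
The entries of $w\in\mathbb R^m$ are written $w(i)$. Let $(\sigma_j,v_j,u_j)_{j=1}^m$ be the singular system of $K_m$, whose dependence on $m$ we suppress, and let $P$ be the orthogonal projection onto $\mathcal N(K_m)^\perp$. Put $f_j:=(f^\dagger,v_j)$ and $g_j:=(g^\dagger,u_j)=\sigma_jf_j$. The spectral cut-off estimator is
$$f_k^\delta:=\sum_{j\le k}\frac{(g^\delta,u_j)}{\sigma_j}v_j .$$

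Let $f_k^{\delta,(i)}$ be the same estimator for the problem with the $i$-th measurement deleted, computed from the singular system of the reduced operator. Any fixed choice of singular vectors is allowed in case of multiplicities. The indices $k_{\rm loo}$ and $k_{\rm gcv}$ are minimizers over $0\le k\le m/2$ of, respectively,
$$\Phi(k):=\sum_{i=1}^m\Big(g^\delta(i)-\big(K_mf_k^{\delta,(i)}\big)(i)\Big)^2,\qquad \Psi(k):=\frac{\sum_{j>k}(g^\delta,u_j)^2}{(1-k/m)^2}.$$

Throughout we assume that, for some $q>1$ and $C_0\ge1$ and all $i,j,k\le m$,
$$C_0^{-1}j^{-q}\le\frac{\sigma_j^2}{\sigma_1^2}\le C_0j^{-q},\qquad \sum_{j\le k}u_j(i)^2\le C_0\frac km. \tag{1}$$
The second condition is the balance condition on the leverages used in [11]. Constants in $\lesssim$ and $\asymp$ depend only on $q$, $C_0$ and, where it occurs, the smoothness $s$. A subscript $p$ allows dependence on the failure probability $p$.

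Our first result shows that the leave-one-out rule fails for the simplest possible solution.

**Theorem 2.1.** *Assume (1) and $\frac1m\sum_i|\sqrt m\,u_1(i)|^{-1/2}\le C_0$. Let $f^\dagger$ be a multiple of $v_1$, and set*
$$\mathrm{SNR}:=\frac{\|g^\dagger\|}{\sqrt m\,\delta},\qquad N:=\Big(\frac{\mathrm{SNR}^2}{m}\Big)^{\frac1{2q-1}}.$$
*For every $p\in(0,1)$ there is $L=L(p,q,C_0)$ such that, if $L\le N\le m/L$, then with probability at least $1-p$*
$$k_{\rm loo}\asymp_pN,\qquad \|f^\delta_{k_{\rm loo}}-f^\dagger\|\asymp_pN^{\frac{q+1}2}\frac{\delta}{\sigma_1}.$$

The index $k=1$ has root mean squared error $\delta/\sigma_1$. Hence no oracle inequality like [8, Corollary 2.2] can hold for $k_{\rm loo}$.

For general solutions we need two deterministic indices. The first is the strong oracle of [8],
$$s_m^\delta:=\max\Big\{0\le k\le m:\ \frac{k\delta^2}{\sigma_k^2}\le\sum_{j=k+1}^mf_j^2\Big\},$$
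where $k=0$ is always admitted. If $n=s_m^\delta\ge1$, the best root mean squared error of the $f_k^\delta$ as estimators of $Pf^\dagger$ is of order $\sqrt n\,\delta/\sigma_n$. For the second index, put
$$\alpha_k:=\frac1m\sum_{l>k}\sigma_l^2,\qquad T(k):=\sum_{j=1}^m\Big(\frac{\alpha_k}{\alpha_k+\sigma_j^2}\Big)^2g_j^2,\qquad r_m^\delta:=\max\{0\le k\le m:\ k\delta^2\le T(k)\}.$$
Thus $T(k)$ is the squared residual of Tikhonov regularization with parameter $\alpha_k$ and exact data.

Our main result concerns the case
$$|u_j(i)|=m^{-1/2}\qquad\text{for all }i,j. \tag{2}$$
This is the real form of the coordinates in [6]. Whenever a Hadamard matrix of order $m$ exists, any problem can be brought into this form by a rotation of the data. The rotation changes neither $f_k^\delta$ nor $k_{\rm gcv}$. Under (2), leave-one-out and GCV coincide for Tikhonov regularization, so this is the setting in which one would most expect them to agree.

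**Theorem 2.2.** *Assume (1) and (2). For every $p\in(0,1)$ there is $L=L(p,q,C_0)$ with the following property. For every $f^\dagger$ such that $n:=\max\{s_m^\delta,r_m^\delta\}$ satisfies $n+1\le m/L$, with probability at least $1-p$,*
$$\frac{\sqrt n\,\delta}{L\,\sigma_n}\le\|f^\delta_{k_{\rm loo}}-Pf^\dagger\|\le\frac{L\sqrt{n+1}\,\delta}{\sigma_{n+1}}. \tag{3}$$
*For $n=0$ the left-hand side is read as $0$.*

Neither spectral gaps nor self-similarity of $f^\dagger$ are assumed. For GCV, the upper bound holds with $n=s_m^\delta$, by [8, Theorem 2.1] or Remark 4.6 below. The leave-one-out rule therefore matches the oracle precisely when $r_m^\delta\lesssim s_m^\delta$.

To see what this means in terms of smoothness, let $s>0$ and consider
$$\mathcal X_{s,\rho}:=\{(K^*K)^{s/2}h:\ \|h\|\le\rho\}.$$
For $p<1/2$, let $\mathcal E_p$ be the infimum of all $e$ such that $\mathbb P(\|f^\delta_{k_{\rm loo}}-f^\dagger\|>e)\le p$ for every $f^\dagger\in\mathcal X_{s,\rho}$. Set
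$$N_s:=\Big(\frac{\sigma_1\rho}{\delta}\Big)^{\frac2{qs+q+1}},\qquad N_*:=\Big(\frac{\sigma_1\rho}{m\delta}\Big)^{\frac2{2q-1}},\qquad N:=\max\{N_s,N_*\}. \tag{4}$$

**Corollary 2.3.** *Let $K$ have the singular system $(\sigma_j,v_j,\tilde u_j)_{j\in\mathbb N}$ with $\sigma_j^2\asymp j^{-q}$. Let $P_mg=\sum_{j\le m}(g,\tilde u_j)u_j$, where $(u_j)$ is an orthonormal basis satisfying (2). There is $L$ such that, if $L\le N\le m/L$,*
$$\mathcal E_p\asymp_pN^{\frac{q+1}2}\frac\delta{\sigma_1}.$$
*In this range, the minimax rate $N_s^{(q+1)/2}\delta/\sigma_1$ is attained if and only if $m\gtrsim N_s^{1+q(s-1)/2}$.*

For the minimax rate see [3]. GCV attains it for every $s$ as soon as $m$ exceeds a multiple of $N_s$. The leave-one-out rule does so only for $s\le1$. This is also the limit for Tikhonov regularization with residual-based rules, see the discussion in [10].

## 3 Application to an integral equation

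We turn to the example of [8, Section 3]. On $L^2(0,1)$ let
$$(Kf)(x)=\int_0^1\kappa(x,y)f(y)\,dy,\qquad \kappa(x,y)=\min\{x(1-y),\,y(1-x)\},$$
so that $\kappa$ is the Green's function of $-d^2/dx^2$ with Dirichlet boundary conditions. Put $M:=m+1$ and $(K_mf)(i):=(Kf)(i/M)$. There is no rotation now: the rule deletes one collocation point at a time.

**Proposition 3.1.** *With $z_j:=\pi j/(2M)$, we have*
$$u_j(i)=\sqrt{\frac2M}\sin\frac{\pi ij}M,\qquad \sigma_j^2=\frac{1-\frac23\sin^2z_j}{16M^3\sin^4z_j}\asymp\frac m{j^4}.$$
*In particular, (1) holds with $q=4$. For $j\le M/3$ and $j<l\le m$,*
$$\sigma_j^2-\sigma_l^2\ge\frac{l-j}{2l}\,\sigma_j^2,\qquad \sigma_{2j}^2\le\tfrac12\sigma_j^2. \tag{5}$$
*For $f^\dagger\in\mathcal X_{s,\rho}$,*
$$\sum_{j\le m}j^{4s}f_j^2\lesssim\rho^2,\qquad \|f^\dagger-Pf^\dagger\|\lesssim\rho\,m^{-2\min\{s,1\}}. \tag{6}$$

The singular system is from [8], where estimates of the type (6) also appear. A short proof is given in the appendix.

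**Theorem 3.2.** *For every $p\in(0,1)$ there is $L=L(p)$ such that (3) holds with probability at least $1-p$ for every $f^\dagger\in L^2(0,1)$ with $n+1\le m/(L\log^3m)$, where $n=\max\{s_m^\delta,r_m^\delta\}$.*

**Corollary 3.3.** *Define $N$ by (4) with $q=4$. There is $L$ such that, if $L\le N\le m/(L\log^3m)$,*
$$\mathcal E_p\asymp_p\Big(\frac\delta{\sqrt m}\Big)^{\frac{4s}{4s+5}}\rho^{\frac5{4s+5}}+\Big(\frac\delta{m^3}\Big)^{\frac27}\rho^{\frac57}.$$

The first term is the optimal rate from [8, Theorem 3.2], and it dominates for $s\le1$. For GCV, the second term is replaced by the discretization error $\rho m^{-2}$. For $s>1$, fixed $\rho$ and $\delta=m^{-\beta}$ with $\beta<4$, the second term dominates by a power of $m$ exactly when $\beta>(s+3)/(2s-1)$. In that range the loss affects every nonzero solution, and it can be computed exactly.

**Theorem 3.4.** *Let $s>1$, fix $0\ne f^\dagger\in\mathcal X_{s,\rho}$, and let $\delta=m^{-\beta}$ with $\frac{s+3}{2s-1}<\beta<4$. Set*
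$$k_*:=\Big(\frac{2\,\|(f^\dagger)''\|^2}{3\pi^8m\delta^2}\Big)^{1/7}.$$
*Then, in probability as $m\to\infty$,*
$$\frac{k_{\rm loo}}{k_*}\to1,\qquad \frac{(\pi m)^{6/7}}{\delta^{2/7}}\,\|f^\delta_{k_{\rm loo}}-f^\dagger\|\to\frac1{\sqrt5}\Big(\frac23\Big)^{5/14}\|(f^\dagger)''\|^{5/7}.$$

For example, take $f^\dagger(x)=\sin\pi x$ and $\delta=m^{-3/2}$. The error of GCV is $O_{\mathbb P}(m^{-2})$, while that of the leave-one-out rule has exact order $m^{-9/7}$.

## 4 Proofs

We write $g=g^\dagger$, $\hat k=k_{\rm loo}$, $\lambda_j=\sigma_j^2$ and $G=K_mK_m^*$. Let $\Pi_k$ be the orthogonal projection onto $\operatorname{span}(u_1,\dots,u_k)$. By (1), $\alpha_k\le\lambda_{k+1}$ for $k<m$ and $\alpha_k\lesssim k\lambda_k/m$ for $1\le k\le m$. Moreover,
$$\alpha_k\asymp k\lambda_k/m\qquad(1\le k\le m/2).$$

With the independent standard normal variables $\zeta_j:=(\varepsilon,u_j)$,
$$\|f_k^\delta-Pf^\dagger\|^2=\delta^2\sum_{j\le k}\frac{\zeta_j^2}{\lambda_j}+\sum_{j>k}f_j^2. \tag{7}$$
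For each fixed $k\ge1$, with probability at least $1-p$,
$$\sum_{j\le k}\zeta_j^2/\lambda_j\asymp_pk/\lambda_k. \tag{8}$$
The upper bound is Markov's inequality, and the lower bound follows by keeping the terms with $j>k/2$. When several such events are intersected, we replace $p$ by a suitable fraction of $p$ without comment.

### 4.1 Proof of Theorem 2.1

We begin with auxiliary results that use only (1). Define the matrices $H_k$ and $B_k$ by
$$(H_kg^\delta)(i)=\big(K_mf_k^{\delta,(i)}\big)(i),\qquad B_k:=I-H_k.$$
Then $\Phi(k)=\|B_kg^\delta\|^2$, and $H_k$ has zero diagonal.

Fix $i$. On $\mathcal N(K_m)^\perp$ put
$$a_i:=\sum_j\sigma_ju_j(i)v_j,\qquad A:=K_m^*K_m,\qquad A_i:=A-a_i\otimes a_i.$$
Let $\mu_1\ge\dots\ge\mu_{m-1}>\mu_m=0$ be the eigenvalues of $A_i$, with orthonormal eigenvectors $\psi_l$, and set $\nu_l:=(a_i,\psi_l)^2$. These quantities depend on $i$, and they interlace: $\lambda_l\ge\mu_l\ge\lambda_{l+1}$. By definition,
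$$(H_kw)(i)=\sum_{l\le k}\frac{(a_i,\psi_l)}{\mu_l}\sum_{i'\ne i}w(i')(a_{i'},\psi_l). \tag{9}$$
The Sherman–Morrison formula gives
$$F_i(z):=\sum_l\frac{\nu_l}{\mu_l-z}=\frac{S_i(z)}{1-S_i(z)},\qquad S_i(z):=\sum_j\frac{\lambda_ju_j(i)^2}{\lambda_j-z}. \tag{10}$$
The first lemma rests on the classical eigenvector relation for rank-one modifications [2].

**Lemma 4.1.** *Define*
$$\varphi_{i,k}(j):=\sum_{l>k}\frac{\nu_l}{\lambda_j-\mu_l}\quad(j\le k),\qquad \varphi_{i,k}(j):=1+\sum_{l\le k}\frac{\nu_l}{\mu_l-\lambda_j}\quad(j>k),$$
*omitting terms with $\nu_l=0$. If $u_j(i)\ne0$, or if $\lambda_j$ differs from all $\mu_l$ in the sum, then all terms are nonnegative and*
$$(B_ku_j)(i)=u_j(i)\,\varphi_{i,k}(j).$$

*Proof.* Take $w=u_j=K_m(v_j/\sigma_j)$ in (9). This gives $(H_ku_j)(i)=\sum_{l\le k}(a_i,\psi_l)(\psi_l,v_j)/\sigma_j$. The same sum over all $l$ equals $u_j(i)$. Testing $(A-A_i)\psi_l=(a_i,\psi_l)a_i$ with $v_j$ yields
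$$(\lambda_j-\mu_l)(\psi_l,v_j)=\sigma_ju_j(i)(a_i,\psi_l). \tag{11}$$
So the $l$-th summand equals $u_j(i)\nu_l/(\lambda_j-\mu_l)$ if $\lambda_j\ne\mu_l$. If $\lambda_j=\mu_l$ and $u_j(i)\neq0$, both the summand and $\nu_l$ vanish. The signs follow from interlacing. ∎

**Lemma 4.2.** *Let $\gamma_1,\dots,\gamma_m$ be signed measures on $[0,\lambda_J/2]$ of total variation at most $\gamma$. For $w=\sum_{j\le J}w_ju_j$, the vector with entries*
$$\sum_{j\le J}w_ju_j(i)\int\frac{d\gamma_i(\mu)}{\lambda_j-\mu}$$
*has norm at most $2\gamma\|G^{-1}w\|$.*

*Proof.* The $i$-th entry equals $\sum_{d\ge0}\big(\int\mu^d\,d\gamma_i\big)(G^{-d-1}w)(i)$. The $d$-th term of this series is a vector of norm at most $\gamma(\lambda_J/2)^d\lambda_J^{-d}\|G^{-1}w\|$. ∎

**Lemma 4.3.** *Let $1\le k\le m/2$ and $\tau_i(k):=\sum_{j>k}\lambda_ju_j(i)^2$.*

*(a) $\tau_i(k)\le\sum_{l>k}\nu_l\lesssim\alpha_k$ and $\|H_k\|_F^2\lesssim k$.*

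*(b) If $\lambda_J\ge2\lambda_{k+1}$, then $\|B_k\Pi_Jw\|\lesssim\alpha_k\|G^{-1}\Pi_Jw\|$ for all $w$.*

*(c) For some constant $c_1>0$, the matrix $H_k$ has at least $\lfloor c_1k\rfloor$ singular values that are at least $1/2$.*

*Proof.* (a) Let $V$ and $Q$ be the orthogonal projections onto the first $k$ eigenvectors of $A$ and $A_i$, respectively. By Ky Fan's maximum principle, $\operatorname{tr}(QA)\le\operatorname{tr}(VA)$ and $\operatorname{tr}(VA_i)\le\operatorname{tr}(QA_i)$. Adding these gives $\|Qa_i\|\le\|Va_i\|$, which is the first inequality.

Let $t:=\lambda_{k+1}$. Summation by parts and (1) give
$$S_i(-t)\le\frac{C_0}m\sum_j\frac{\lambda_j}{\lambda_j+t}\lesssim\frac km.$$
The indices $j>m/(2C_0)$ carry at least half of $\sum_ju_j(i)^2=1$, and for them $\lambda_j\lesssim\lambda_m\le t$. Therefore
$$1-S_i(-t)=\sum_j\frac{t\,u_j(i)^2}{\lambda_j+t}\gtrsim1,$$
and $F_i(-t)\lesssim k/m$ by (10). Since $\mu_k\ge t\ge\mu_{k+1}$,
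$$\sum_{l>k}\nu_l\le2tF_i(-t)\lesssim\alpha_k,\qquad \sum_{l\le k}\frac{\nu_l}{\mu_l}\le2F_i(-t)\lesssim\frac km.$$
By (9), the last sum is the squared norm of the $i$-th row of $H_k$.

(b) Combine Lemma 4.1, Lemma 4.2 and (a).

(c) Let $J=\lfloor c_1k\rfloor\ge1$. For small $c_1$, part (b) applies and gives $\|B_k\Pi_J\|\le C\lambda_{k+1}/\lambda_J\le1/2$. Thus $\|H_kw\|\ge\|w\|/2$ on the range of $\Pi_J$. ∎

Next we compare $\Phi$ with the loss
$$\Lambda(k):=\|g-H_kg^\delta\|^2=\|B_kg-\delta H_k\varepsilon\|^2.$$

**Proposition 4.4.** *There are constants $c,c_2,C>0$ such that for every $n\ge1$, with probability at least $1-Ce^{-cn^{1/4}}$, simultaneously for all $0\le k\le m/2$,*
$$\big|\Phi(k)-\delta^2\|\varepsilon\|^2-\Lambda(k)\big|\le5n^{-1/4}\big(\Lambda(k)+\max\{k,n\}\delta^2\big), \tag{12}$$
$$\Lambda(k)\ge c_2k\delta^2\qquad\text{if }k\ge n. \tag{13}$$
*Moreover,*
$$\mathbb E\max_{k\le\min\{n,m/2\}}\|H_k\varepsilon\|^2\lesssim n. \tag{14}$$

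*Proof.* Expanding the square gives
$$\Phi(k)-\delta^2\|\varepsilon\|^2-\Lambda(k)=2\delta(\varepsilon,B_kg)-2\delta^2(\varepsilon,H_k\varepsilon).$$
Let $k':=\max\{k,n\}$ and $x:=k'^{1/4}$. We have $\operatorname{tr}H_k=0$ and $\|H_k\|_F^2\lesssim k'$. By the standard tail bounds for Gaussian linear and quadratic forms, each of
$$|(\varepsilon,B_kg)|\le\sqrt x\,\|B_kg\|,\qquad |(\varepsilon,H_k\varepsilon)|\le x\sqrt{k'},\qquad \|H_k\varepsilon\|^2\le xk'$$
fails with probability at most $Ce^{-cx}$.

When all three hold, $\|B_kg\|\le\sqrt{\Lambda(k)}+\delta\sqrt{xk'}$. The left-hand side of (12) is then at most
$$2\delta\sqrt{x\Lambda(k)}+4\delta^2x\sqrt{k'}\le k'^{-1/4}\Lambda(k)+5\delta^2k'^{3/4}.$$
A union bound over $k$ proves (12).

By Anderson's inequality [1], a centred Gaussian vector gives a ball the largest probability when the ball is centred at the origin. With $J=\lfloor c_1k\rfloor$, Lemma 4.3(c) therefore gives
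$$\mathbb P\big(\Lambda(k)<J\delta^2/8\big)\le\mathbb P\big(\|H_k\varepsilon\|^2<J/8\big)\le\mathbb P(\chi_J^2<J/2)\le e^{-J/16}.$$
Summing over $k\ge n$ proves (13). Bounded values of $n$ are covered by enlarging $C$.

Finally, fix $i$. For $w=\varepsilon$, the inner sums in (9) are uncorrelated Gaussian variables, hence independent. So $(H_k\varepsilon)(i)$ is a martingale in $k$. Doob's inequality, summed over $i$, and Lemma 4.3(a) give (14). ∎

**Proposition 4.5.** *Let $n\ge1$, and suppose that $\|B_{k_0}g\|^2\le C_1n\delta^2$ for some $k_0\le\min\{C_1n,m/2\}$. Then, with probability at least $1-p$,*
$$\hat k\le L_1n,\qquad \|B_{\hat k}g\|^2\le L_1n\delta^2,$$
*where $L_1$ depends only on $p,C_1,q,C_0$.*

*Proof.* The hypothesis persists when $n$ is increased. At the cost of a constant factor in $L_1$, we may thus assume that $\eta:=5n^{-1/4}\le\min\{1,c_2\}/4$ and that (12) and (13) hold with probability at least $1-p/3$.

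By (14) and Markov's inequality, $\Lambda(k_0)\lesssim_pn\delta^2$. From $\Phi(\hat k)\le\Phi(k_0)$ and (12),
$$(1-\eta)\Lambda(\hat k)-\eta\max\{\hat k,n\}\delta^2\le(1+\eta)\Lambda(k_0)+\eta\max\{k_0,n\}\delta^2.$$
By (13), $\max\{\hat k,n\}\delta^2\le n\delta^2+\Lambda(\hat k)/c_2$. Hence $\Lambda(\hat k)\lesssim_pn\delta^2$, and then $\hat k\lesssim_pn$. Finally, $\|B_{\hat k}g\|\le\sqrt{\Lambda(\hat k)}+\delta\|H_{\hat k}\varepsilon\|$, and we apply (14) once more. ∎

*Proof of Theorem 2.1.* Here $g=g_1u_1$, and no entry of $u_1$ vanishes. Let $1\le k\le m/2$. By Lemmas 4.1 and 4.3(a),
$$\|B_kg\|^2\ge\frac{g_1^2}{\lambda_1^2}Z,\qquad Z:=\sum_iu_1(i)^2\tau_i(k)^2.$$
Hölder's inequality, the bound $\tau_i(k)\lesssim\alpha_k$ and the assumption on $u_1$ give
$$m\alpha_k=\sum_i\tau_i(k)\le\max_i\tau_i(k)^{3/5}\,Z^{1/5}\Big(\sum_i|u_1(i)|^{-1/2}\Big)^{4/5}\lesssim\alpha_k^{3/5}Z^{1/5}m.$$
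Thus $Z\gtrsim\alpha_k^2$. Since $g_1^2=m^2\delta^2N^{2q-1}$ and $B_0=I$, we obtain
$$\|B_kg\|^2\gtrsim\delta^2N^{2q-1}\max\{k,1\}^{2-2q}\qquad(0\le k\le m/2). \tag{15}$$

For $k=\lceil N\rceil$, the reverse inequality holds by Lemma 4.3(b) with $J=1$. Proposition 4.5 now gives $\hat k\lesssim_pN$ and $\|B_{\hat k}g\|^2\lesssim_pN\delta^2$. Together with (15), and because $N\ge L$, this yields $\hat k\gtrsim_pN$. The error bounds follow from (7) and (8), since the first sum in (7) increases with $k$. ∎

### 4.2 Proof of Theorem 2.2

Set
$$b(k):=\sum_{j>k}g_j^2+T(k).$$
We first show that (3) holds whenever $n+1\le\bar k/L$, provided the following two deterministic statements hold for some $\bar k\le m/2$ and some constant $C_1$:

- **(L)** $b(k)\le C_1\|B_kg\|^2$ for all $0\le k\le\bar k$.
- **(U)** For each $1\le n'\le\bar k/C_1$ there is $k\le C_1n'$ with $\|B_kg\|^2\le C_1b(n')$.

This reduction does not use (2).

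*Upper bound.* Let $n':=n+1$. Since $n'$ exceeds both $s_m^\delta$ and $r_m^\delta$,
$$\sum_{j>n'}f_j^2\le n'\delta^2/\lambda_{n'},\qquad b(n')\le2n'\delta^2.$$
By (U), Proposition 4.5 and (L), with probability at least $1-p$,
$$\hat k\le L_2n',\qquad b(\hat k)\le L_2n'\delta^2, \tag{16}$$
for a constant $L_2$ depending on $p$. As in [8], we split the bias at $n'$:
$$\sum_{j>\hat k}f_j^2\le\frac{b(\hat k)}{\lambda_{n'}}+\sum_{j>n'}f_j^2\lesssim_p\frac{n'\delta^2}{\lambda_{n'}}.$$
The first sum in (7) obeys the same bound, by (8) and (16).

*Lower bound.* Let $n\ge1$, and let $\eta\in(0,1)$ be chosen below in terms of $L_2$. If $\hat k\ge\eta n$, the claim follows from (7) and from (8) with $k=\lceil\eta n\rceil$. So suppose that $\hat k<\eta n$. If $n=s_m^\delta$, the bias in (7) is at least $n\delta^2/\lambda_n$ by definition.

Otherwise $n=r_m^\delta$ and $T(n)\ge n\delta^2$. For $j\le\hat k$ we have $\alpha_{\hat k}\le\lambda_j$, so
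$$\frac{\alpha_n}{\alpha_n+\lambda_j}\le\frac{2\alpha_n}{\alpha_{\hat k}}\cdot\frac{\alpha_{\hat k}}{\alpha_{\hat k}+\lambda_j}\lesssim\eta^{q-1}\frac{\alpha_{\hat k}}{\alpha_{\hat k}+\lambda_j}.$$
For $\hat k<j\le n$, the left-hand side is at most $\alpha_n/\lambda_n\lesssim n/m$. Consequently,
$$n\delta^2\le T(n)\le C\Big(\eta^{2q-2}+\frac{n^2}{m^2}\Big)b(\hat k)+\sum_{j>n}g_j^2.$$
By (16), the first term on the right is at most $n\delta^2/2$ if $\eta$ is small and $L$ is large. The bias in (7) is then at least $\lambda_n^{-1}\sum_{j>n}g_j^2\ge n\delta^2/(2\lambda_n)$. This completes the reduction.

It remains to verify (L) and (U) under (2), with $\bar k=m/2$.

*Diagonalization.* The vectors $a_i$ differ only in the signs of their coordinates in the basis $(v_j)$. Hence the pairs $(A_i,a_i)$ are orthogonally equivalent. By (11), an eigenvalue $\mu_l$ with $\nu_l>0$ is not an eigenvalue of $A$, so it is simple by interlacing. It follows that $\mu_l$ and $\nu_l$ do not depend on $i$. Lemma 4.1 now reads
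$$B_ku_j=\varphi_k(j)u_j,$$
with weights $\varphi_k(j)$ independent of $i$. (In fact $\mu_1,\dots,\mu_{m-1}$ are the critical points of $\prod_j(z-\lambda_j)$, compare [15].)

*Proof of (L).* For $j>k$ we have $\varphi_k(j)\ge1$. For $j\le k$, Lemma 4.3(a) gives $\varphi_k(j)\ge\tau_i(k)/\lambda_j=\alpha_k/\lambda_j$. Hence $b(k)\le2\|B_kg\|^2$.

*Proof of (U).* Write $n$ for $n'$. Choose an integer constant $C_2$ such that $\lambda_{k+1}\le\lambda_n/2$ for $k\ge C_2n$. For such $k\le m/2$, Lemma 4.3(b) gives
$$\|B_k\Pi_ng\|^2\lesssim\alpha_n^2\sum_{j\le n}g_j^2/\lambda_j^2\le4T(n). \tag{17}$$

Let $x_j:=g_j^2\mathbf 1_{\{j>n\}}$ and $\bar x:=\sum_jx_j$. By the weak type inequality for the uncentred maximal function, at most $n$ integers lie in some interval $I$ with $\sum_{j\in I}x_j>2\bar x|I|/n$. Choose $k\in[C_2n,(C_2+1)n]$ outside this set. Then
$$\sum_{j\in I}x_j\le4\bar x|I|/n\qquad\text{for all intervals }I=[j_1,k]\text{ and }I=[k+1,j_2].$$

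The numbers $\omega_j:=\varphi_k(j)-\mathbf 1_{\{j>k\}}$ are nonnegative. They are nondecreasing on $j\le k$ and nonincreasing on $j>k$. Thus $(\omega_j^2)$ is a nonnegative combination of indicator functions of such intervals, and
$$\sum_j\omega_j^2x_j\le\frac{4\bar x}n\sum_j\omega_j^2=\frac{4\bar x}n\|\Pi_k-H_k\|_F^2\lesssim\bar x.$$
Hence $\|B_k(I-\Pi_n)g\|^2\lesssim\bar x$. With (17), this proves (U) and the theorem. ∎

**Remark 4.6.** We have $\Psi(k)=\|B_kg^\delta\|^2$ for $B_k=(I-\Pi_k)/(1-k/m)$. The corresponding $H_k=I-B_k$ has trace zero, has $k$ eigenvalues equal to $1$, and satisfies $\|H_k\|_F^2\le2k$. Also (14) holds, since $\|H_k\varepsilon\|^2\le\|\Pi_k\varepsilon\|^2+4(k/m)^2\|\varepsilon\|^2$. So Propositions 4.4 and 4.5 apply to GCV, and (L) and (U) hold with $T$ replaced by $0$. Under (1) alone, this gives the upper bound in (3) for $k_{\rm gcv}$ with $n=s_m^\delta$.

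### 4.3 Proof of Theorem 3.2

Put $\ell:=\log m$. By the reduction in Section 4.2, it suffices to verify (L) and (U) with $\bar k=cm/\ell^3$ for a small constant $c$. For $k=0$, (L) is trivial. Fix $1\le k\le\bar k$, and set
$$\theta:=\frac km,\qquad b_{\rm lo}:=\alpha_k\|G^{-1}\Pi_kg\|,\qquad b_{\rm hi}:=\|(I-\Pi_k)g\|.$$
Note that $b(k)\le b_{\rm lo}^2+2b_{\rm hi}^2$.

*Step 1: a contour integral.* Let $E:=(\lambda_k+\lambda_{k+1})/2$. By (5),
$$\lambda_j-E\ge\frac{k+1-j}{4(k+1)}\lambda_j\quad(j\le k),\qquad E-\lambda_j\ge\frac{j-k}{4j}\lambda_k\quad(j>k).$$
On the circle $|z|=E$ we therefore have
$$|S_i(z)|\le\frac2M\sum_j\frac{\lambda_j}{|\lambda_j-E|}\lesssim\theta\ell,$$
and in particular $|S_i(z)|\le1/2$. If $z$ has argument $t\in[-\pi,\pi]$, then also $|\lambda_j-z|\ge(\lambda_j+E)|\sin(t/2)|$. Hence
$$|\lambda_j-z|\gtrsim(\lambda_j+E)(k^{-1}+|t|). \tag{18}$$

For $0\le x\le1$ we have $\det(A-x\,a_i\otimes a_i-E)=\det(A-E)(1-xS_i(E))\ne0$. No eigenvalue crosses $E$ along this path, so $\mu_{k+1}<E<\mu_k$. Lemma 4.1 thus applies to all $i$ and $j$.

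Let $\oint$ denote the integral over the circle, divided by $2\pi\sqrt{-1}$. For real $\lambda,\mu\ge0$ different from $E$, the value of $-\oint\frac{dz}{(\mu-z)(\lambda-z)}$ is $1/|\lambda-\mu|$ if $E$ separates $\lambda$ and $\mu$, and $0$ otherwise. Therefore $R:=B_k-(I-\Pi_k)$ satisfies
$$(Rw)(i)=-\oint F_i(z)\,\big((G-z)^{-1}w\big)(i)\,dz.$$

Split $R=R_1+R_2$ according to $F_i=S_i+S_i^2/(1-S_i)$. By (18), the integral of $\|(G-z)^{-1}w\|$ with respect to arc length is at most $C\ell\,\|E(G+E)^{-1}w\|$. The last norm is at most $\|w\|$, and for $w=\Pi_kg$ it is at most $Cb_{\rm lo}/\theta$. Thus
$$\|R\|\lesssim\theta\ell^2,\qquad \|R_2\Pi_kg\|\lesssim\theta\ell^3b_{\rm lo}. \tag{19}$$

In particular $\|B_k\|\le2$. For $k=2n'$, the estimate (17) holds with $n=n'$ by (5). These two facts prove (U).

*Step 2: the first-order term.* For $j\le k<l$ put $c_{jl}:=\lambda_l/(\lambda_j-\lambda_l)$. By the residue formula above,
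$$(R_1u_j)(i)=u_j(i)\sum_{l>k}c_{jl}u_l(i)^2.$$
Insert $u_l(i)^2=(1-\cos(2\pi li/M))/M$. This gives
$$R_1\Pi_kg=\sum_{j\le k}d_jg_ju_j+W,\qquad d_j:=\frac1M\sum_{l>k}c_{jl}\ge\frac{\alpha_k}{2\lambda_j}, \tag{20}$$
where
$$W(i)=-\frac1M\sum_{j\le k<l}g_jc_{jl}\,u_j(i)\cos\frac{2\pi li}M.$$
Extend the formula for $u_j$ to all integers $j$, so that $u_{j+2M}=u_j$, $u_{-j}=-u_j$ and $u_M=0$. Then
$$W=-\frac1{2M}\sum_{j\le k<l}g_jc_{jl}\,(u_{2l+j}-u_{2l-j}). \tag{21}$$

We claim that
$$\|W\|\lesssim b_{\rm lo},\qquad \|\Pi_kW\|\lesssim\theta^4b_{\rm lo}. \tag{22}$$
Let $I$ be a set of indices $l>2k$. By (5) and Lemma 4.2, the terms with $l\in I$ contribute to $W$ a vector of norm at most
$$\frac2M\sum_{l\in I}\lambda_l\;\|G^{-1}\Pi_kg\|.$$
For $I=\{l>2k\}$ this is at most $2b_{\rm lo}$. For $I=\{l\ge M-k\}$ it is at most $C\theta^4b_{\rm lo}$. If $l<M-k$, then $k<2l\pm j<2M-k$, so $\Pi_ku_{2l\pm j}=0$. This proves the second part of (22).

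For the first part it remains to treat $k<l\le2k$. Here (5) gives
$$\frac{c_{jl}}M\lesssim\frac{\alpha_k}{\lambda_j(l-j)}.$$
Fix one of the two signs, and put $l':=2l\pm j\le5k\le m$ and $l_0:=2k\pm k$. Then
$$1+(k-j)+|l'-l_0|\le3(l-j).$$
Each pair $(l',j)$ determines at most one $l$. So these terms contribute to the coefficient of $u_{l'}$ at most
$$C\alpha_k\sum_{j\le k}\frac{|g_j|/\lambda_j}{1+(k-j)+|l'-l_0|}.$$
The Hilbert matrix $\big((1+a+a')^{-1}\big)_{a,a'\ge0}$ is bounded on square-summable sequences. These coefficients therefore have Euclidean norm at most $Cb_{\rm lo}$, and (22) follows.

*Step 3: proof of (L).* We have
$$B_kg=(I-\Pi_k)g+\sum_{j\le k}d_jg_ju_j+W+R_2\Pi_kg+R(I-\Pi_k)g.$$
Apply $\Pi_k$ and $I-\Pi_k$ in turn. By (19), (20) and (22),
$$\tfrac12b_{\rm lo}\le\|B_kg\|+C\theta\ell^3(b_{\rm lo}+b_{\rm hi}),$$
$$b_{\rm hi}\le\|B_kg\|+Cb_{\rm lo}+C\theta\ell^3(b_{\rm lo}+b_{\rm hi}).$$
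Since $\theta\ell^3\le c$, we conclude for small $c$ that $b_{\rm lo}+b_{\rm hi}\lesssim\|B_kg\|$. ∎

### 4.4 Proof of Corollaries 2.3 and 3.3

In both settings, $f^\dagger\in\mathcal X_{s,\rho}$ implies $\sum_{j\le m}j^{qs}f_j^2\lesssim\rho^2$. Hence $s_m^\delta\lesssim N_s$. With $s':=\min\{s,1\}$,
$$T(k)\le\sum_j\Big(\frac{\alpha_k}{\lambda_j}\Big)^{1+s'}\lambda_jf_j^2\lesssim\alpha_k^{1+s'}\lambda_1^{-s'}\rho^2.$$
For $s\ge1$, the bound $\alpha_k\lesssim k\lambda_k/m$ gives $r_m^\delta\lesssim N_*$. For $s\le1$, the bound $\alpha_k\le\lambda_k$ gives $r_m^\delta\lesssim N_s$. So $n\lesssim N$, and (3) bounds $\|f^\delta_{\hat k}-Pf^\dagger\|$ as claimed.

In Corollary 2.3, and for $s\le1$ in Corollary 3.3, the discretization error is
$$\|f^\dagger-Pf^\dagger\|\lesssim\rho m^{-qs/2}\le\rho N_s^{-qs/2}=N_s^{(q+1)/2}\delta/\sigma_1.$$
For $s>1$ in Corollary 3.3, it is at most a constant times
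$$\rho m^{-2}\le\rho/(mN_*)=N_*^{5/2}\delta/\sigma_1.$$

For the lower bound, let $f^\dagger$ be the largest multiple of the $j$-th singular function of $K$ that lies in $\mathcal X_{s,\rho}$, where $j\le m$. In both settings $g$ is then a multiple of $u_j$, and $|f_j|\asymp\rho j^{-qs/2}$.

- If $N=N_s$, take $j=\lceil N_s\rceil$. Then $s_m^\delta\gtrsim N_s$.
- If $N=N_*$, take $j=1$. Then $T(k)\asymp\delta^2N_*^{2q-1}k^{2-2q}$ for $1\le k\le m/2$, so $r_m^\delta\gtrsim N_*$.

In either case the lower bound in (3) gives the claim.

Finally, $N_*^{2q-1}=N_s^{qs+q+1}/m^2$, so $N_*\lesssim N_s$ is equivalent to $m\gtrsim N_s^{1+q(s-1)/2}$. The formula in Corollary 3.3 follows by inserting $q=4$ and $\sigma_1\asymp\sqrt m$. ∎

### 4.5 Proof of Theorem 3.4

Constants may now depend on $f^\dagger$ and $\rho$. The assumption on $\beta$ implies that $N_s=o(k_*)$ and that $k_*\asymp N_*\asymp m^{(2\beta-1)/7}$, where the exponent lies in $(0,1)$. Let $e_j(x):=\sqrt2\sin\pi jx$. By the formulas in the appendix, for fixed $j$,
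$$g_j/\sqrt m\to(\pi j)^{-2}(f^\dagger,e_j),\qquad \lambda_j/m\to(\pi j)^{-4}. \tag{23}$$

*Localization.* By Section 4.4 and (16), $\hat k=O_{\mathbb P}(k_*)$ and
$$T(\hat k)=O_{\mathbb P}(k_*\delta^2)=O_{\mathbb P}(k_*^{-6}/m).$$
On the other hand, choosing $j$ with $(f^\dagger,e_j)\ne0$ in (23) shows that $T(k)\gtrsim(k+1)^{-6}/m$ for $k\le m/2$ and large $m$. Hence $k_*/\hat k=O_{\mathbb P}(1)$. It therefore suffices to study $\Phi$ on $[k_*/L,Lk_*]$ for fixed $L$. The estimates below are uniform on this interval.

*The bias.* Let $J:=\lceil N_s\rceil=o(k_*)$ and $g':=\Pi_Jg$. By (6) and $\|B_k\|\le2$,
$$\|B_k(g-g')\|^2\lesssim mJ^{-4s-4}=o(k_*\delta^2).$$
By (6) again, $m\sum_{j>J_0}g_j^2/\lambda_j^2\lesssim J_0^{4-4s}$ for every $J_0$. With (23), this gives
$$m\|G^{-1}g'\|^2\to\|(f^\dagger)''\|^2.$$

Apply Steps 1 and 2 of Section 4.3 to $g'$ in place of $g$, with $b_{\rm lo}=\alpha_k\|G^{-1}g'\|$. By (19), $\|R_2g'\|=o(b_{\rm lo})$. Since $\lambda_k/\lambda_J\to0$, we have $d_j=(1+o(1))\alpha_k/\lambda_j$ for $j\le J$. For fixed $j$, each of $u_1,\dots,u_m$ occurs a bounded number of times in (21). Hence
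$$\|W\|\lesssim\frac1m\sum_{j\le J}|g_j|\Big(\sum_{l>k}c_{jl}^2\Big)^{1/2}\lesssim\frac{\sqrt k\,\lambda_k}m\sum_{j\le J}\frac{|g_j|}{\lambda_j}\lesssim\sqrt{\frac Jk}\;b_{\rm lo}.$$
So $\|B_kg'\|=(1+o(1))b_{\rm lo}$. Since $\alpha_k=(1+o(1))/(3\pi^4k^3)$, we obtain
$$\|B_kg\|^2=(1+o(1))\frac{\|(f^\dagger)''\|^2}{9\pi^8mk^6}=(1+o(1))\frac{k_*^7\delta^2}{6k^6}.$$

*The noise.* We have $H_k=\Pi_k-R$. By (19),
$$\|R\varepsilon\|\lesssim\theta\ell^2\|\varepsilon\|=o_{\mathbb P}(\sqrt{k_*}).$$
Furthermore $\|\Pi_k\varepsilon\|^2=(1+o_{\mathbb P}(1))k$. A union bound over $k$ gives $|(B_kg,\Pi_k\varepsilon)|=O_{\mathbb P}(\sqrt\ell\,\|B_kg\|)$. Combining these estimates with (12) for $n=\lceil k_*\rceil$ yields
$$\frac{\Phi(k)-\delta^2\|\varepsilon\|^2}{k_*\delta^2}=\frac16\Big(\frac{k_*}k\Big)^6+\frac k{k_*}+o_{\mathbb P}(1).$$
The function $t^{-6}/6+t$ has its unique minimum at $t=1$. Hence $\hat k/k_*\to1$ in probability.

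*The error.* By Chebyshev's inequality and monotonicity in $k$, the first sum in (7) at $k=\hat k$ equals
$$(1+o_{\mathbb P}(1))\frac{\pi^4\delta^2k_*^5}{5m}.$$
By (6), the squared bias is $O_{\mathbb P}(k_*^{-4s})$, which is of smaller order because $N_s=o(k_*)$. The squared discretization error is $O(m^{-4})$, which is of smaller order because $\delta^2k_*^5/m\asymp(mk_*)^{-2}$. Inserting the value of $k_*$ completes the proof. ∎

## 5 Concluding remarks

For spectral cut-off, GCV is not merely a cheaper version of the leave-one-out rule. Recomputing the singular vectors adds a Tikhonov residual to the criterion, and this removes the unlimited qualification of the method. The effect belongs to small noise levels: in Corollary 3.3 it is absent when $\delta$ is fixed and $m\to\infty$. When it is present, the cheaper rule is more accurate by a polynomial factor.

**Future work.** Our results assume Gaussian noise and $q>1$, and we have not run numerical experiments. We do not know whether the factor $\log^3m$ in Theorem 3.2 is needed, nor whether (3) holds for every $f^\dagger$ under (1) alone. It would also be interesting to decide whether the leave-one-out rule saturates in the same way for other methods of high qualification, such as Landweber iteration.

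## Appendix. Proof of Proposition 3.1

The functions $e_l(x)=\sqrt2\sin\pi lx$ satisfy $Ke_l=(\pi l)^{-2}e_l$. With the extension of $u_l$ used in (21), this gives
$$K_me_l=\sqrt M(\pi l)^{-2}u_l.$$
Therefore $G=M\sum_{l\ge1}(\pi l)^{-4}u_lu_l^T$ has the eigenvectors $u_1,\dots,u_m$, with eigenvalues
$$\lambda_j=M\sum_{t\in\mathbb Z}\big(\pi(j+2Mt)\big)^{-4}.$$
The identity $\sum_t(z+\pi t)^{-4}=\sin^{-4}z-\frac23\sin^{-2}z$ gives the stated formula. The second condition in (1) holds because $u_j(i)^2\le2/M$.

For $j<l\le2j\le2M/3$ we have $\sin z_l-\sin z_j\ge(z_l-z_j)/2$ and $\sin z_l\le z_l$. Hence
$$\frac{\lambda_l}{\lambda_j}\le\Big(\frac{\sin z_j}{\sin z_l}\Big)^4\le\Big(1-\frac{l-j}{2l}\Big)^4.$$
This proves (5) for $l\le2j$. For larger $l$ it follows from $\lambda_l\le\lambda_{2j}\le\lambda_j/2$.

Now write $(f^\dagger,e_l)=(\pi l)^{-2s}h_l$ with $\sum_lh_l^2\le\rho^2$. Then
$$g_j=\sqrt M\sum_{l\ge1,\ l\equiv\pm j\ (2M)}\pm(\pi l)^{-2s-2}h_l.$$
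By the Cauchy–Schwarz inequality, $f_j^2=g_j^2/\lambda_j\lesssim j^{-4s}\sum_{l\equiv\pm j}h_l^2$. The residue classes are disjoint for $j=1,\dots,m$, which proves the first part of (6).

The range of $P$ is spanned by the functions $\kappa(i/M,\cdot)$. It thus consists of the linear splines on the grid that vanish at $0$ and $1$. The standard interpolation estimate gives $\|f-Pf\|\le(\pi M)^{-2}\|f''\|$ for $f\in H^2\cap H_0^1$. For $s\ge1$, apply it to $f^\dagger$. For $s<1$, apply it to $\sum_{l\le m}(f^\dagger,e_l)e_l$, whose second derivative has norm at most $C\rho m^{2-2s}$, and note that the remainder has norm at most $C\rho m^{-2s}$. ∎
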